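# When Is Gaussian Process Thompson Sampling No-Regret for General Rewards?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson sampling with a standard Gaussian process surrogate (GP-TS) on a fixed objective that need not resemble the prior. First, we prove that GP-TS can have *linear regret on a Lipschitz objective under correctly specified Gaussian noise*. With the Matérn-5/2 or squared exponential kernel, the function $2x^2-|x|$ on $[-1,1]$ is a counterexample, and the usual variance inflation does not help. In each dimension $d\ge2$, the same failure occurs on a convex decision space for every Matérn smoothness $\nu>1$. Second, we find the exact boundary of this failure on an interval. Among the half-integer Matérn kernels, uninflated GP-TS is no-regret on all Lipschitz objectives if and only if $\nu\le3/2$. For $\nu=5/2$, it is no-regret on the Hölder class $C^\alpha$ if and only if $\alpha\ge2$. Third, forced exploration at rate $n^{-1/2}$ makes GP-TS with any Matérn kernel no-regret for every continuous objective in every dimension, even under some noises of infinite variance.

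## 1. Introduction

Bayesian optimization (BO) maximizes an expensive function by fitting a surrogate model to noisy evaluations and letting an acquisition policy choose the next one. The usual surrogate is a Gaussian process (GP) with a Matérn or squared exponential kernel. One of the simplest policies is Thompson sampling (TS), which evaluates the maximizer of one posterior draw.

Guarantees for GP-TS assume that the objective is drawn from the prior or lies in its reproducing kernel Hilbert space (RKHS). Zhang et al. (2026) ask what happens for *general rewards*, where the objective is only Lipschitz and the noise may be heavy-tailed or heteroscedastic. They argue that a GP is inadequate there, replace it by an infinite mixture of GPs, and add forced uniform exploration. For the plain GP, however, their Theorem 2(b) gives only the upper bound $O(n)$, which every policy satisfies.

This leaves a basic question open: does GP-TS find the maximum of every Lipschitz function? One might expect that it does, since a Matérn prior has full support and its posterior variance stays positive in every unvisited region.

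We show that it does not. A local maximum with a kink can capture the algorithm forever, because the algorithm's own local exploration drives the posterior mean to $-\infty$ everywhere else. We then show that the smoothness conditions in the one-dimensional counterexample cannot be improved, and that forced exploration removes the failure without any change of surrogate. Table 1 summarizes the results.

**Table 1.** Results for Thompson sampling in BO.

| Paper | Objective | Noise | Policy | Conclusion |
|---|---|---|---|---|
| Russo and Van Roy (2014), Takeno and Iwazaki (2026) | GP sample | Gaussian | exact GP-TS | Bayesian regret bounds |
| Chowdhury and Gopalan (2017) | RKHS | sub-Gaussian | inflated GP-TS | regret bound |
| Zhang et al. (2026) | Lipschitz | sub-Weibull, smooth density | GP mixture, forced exploration | no-regret |
| **Theorem 1** | Lipschitz | Gaussian | exact or inflated GP-TS | **linear regret** |
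| **Corollary 1** | RKHS | $p$ moments, $p<2$ | exact GP-TS | **linear regret** |
| **Theorem 2** ($d=1$) | $C^{\nu-1/2}$ | sub-Gaussian | exact GP-TS | **no-regret** |
| **Theorem 3** | continuous | $p$ moments, $p$ near 2 | GP-TS, forced exploration | **no-regret** |

### 1.1. Related Works

Frequentist analyses of noisy GP-TS inflate the posterior variance and assume an RKHS objective (Chowdhury and Gopalan 2017, Roy et al. 2026). The confidence widths behind such analyses cannot be improved for general kernels (Hu and Simchi-Levi 2026). Bogunovic and Krause (2021) and Maran and Szepesvári (2026) allow the objective to lie near an RKHS ball, at the price of a linear term in the regret. Kim et al. (2026) analyze forced exploration for RKHS objectives. Algorithms based on discretization have long been known to be no-regret for Lipschitz objectives (Kleinberg 2004), so the issue here is the behavior of the GP method itself.

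Earlier negative results concern other settings. Noiseless expected improvement can fail with estimated hyperparameters (Bull 2011) or with an analytic kernel (Yarotsky 2013). Uninflated linear TS can fail for a time exponential in the dimension (Hamidi and Bayati 2020). Takeno and Iwazaki (2026) give a two-armed instance on which GP-TS has linear regret with a probability that decays polynomially in the horizon. Wang and Zhang (2026) and Xu (2026) prove lower bounds for particular tunings of GP-UCB. In Theorem 1 the kernel is standard, the objective is fixed, and the failure is permanent. It is close in spirit to the inconsistency examples of Diaconis and Freedman (1986) and to incomplete learning under greedy control (Lai and Robbins 1982).

Our proofs borrow several tools. Theorem 1 uses the principle that a stochastic approximation reaches an attainable attractor with positive probability (Benaïm 1999), here on two time scales (Borkar 1997). Theorem 2 uses Shadrin's (2001) theorem on spline projections, in the form given by Passenbrunner and Shadrin (2014). It also uses the representation of ridge regression as an average of interpolants (Schreurs et al. 2020), a cutoff argument for energy decay (as in Målqvist and Peterseim 2014), and the clustering radii of Mettu and Plaxton (2003).

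Section 2 sets up the problem. Section 3 presents the counterexamples, Section 4 the matching positive result, and Section 5 the result on forced exploration. All proofs are in the Appendix.

## 2. Problem Formulation and Background

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $f$ be continuous on $\mathcal X$ with maximum $f^*$. The query $x_n$ returns $y_n=f(x_n)+\epsilon_n$. Conditions on $\epsilon_n$ are understood conditionally on everything that precedes it, including $x_n$. The history after $n$ rounds is $\mathcal H_n$, and the cumulative regret is $\mathcal R_n=\sum_{i\le n}(f^*-f(x_i))$. A policy is *no-regret* if $\mathbb E\mathcal R_n=o(n)$.

### 2.1. The GP Surrogate Model

The surrogate is a centered GP with kernel
$$k(x,x')=\int_0^\infty e^{-t|x-x'|^2/2}\,\varpi(dt),$$
where $\varpi$ is a nonzero finite measure on $(0,\infty)$. Its *smoothness* is $\nu=\sup\{\beta:\int t^\beta\varpi(dt)<\infty\}$. This family contains the Matérn kernels, for which $\nu$ is the usual parameter, and the squared exponential and rational quadratic kernels, for which $\nu=\infty$. Amplitude and length scale are arbitrary but fixed. By rescaling the rewards, we take the surrogate's noise variance to be 1.

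Let $\mathbb H$ be the RKHS of $k$ on $\mathbb R^d$, with norm $\|\cdot\|$. Write $\mu_n$, $k_n$ and $\sigma_n^2$ for the posterior mean, covariance and variance. Define
$$Q_n(h,\phi)=\langle h,\phi\rangle+\sum_{i\le n}h(x_i)\phi(x_i),\qquad Q_n(\phi)=Q_n(\phi,\phi).$$
For all $\phi\in\mathbb H$,
$$Q_n(\mu_n,\phi)=\sum_{i\le n}y_i\phi(x_i),\qquad Q_n(k_n(\cdot,x),\phi)=\phi(x).\tag{1}$$
Hence $\mu_n(x)=\sum_i y_ik_n(x_i,x)$ and $\sigma_n^2(x)=Q_n(k_n(\cdot,x))=\sup_\phi\phi(x)^2/Q_n(\phi)$.

### 2.2. Thompson Sampling

GP-TS draws $g_n\sim\mathcal{GP}(\mu_n,v_n^2k_n)$ and queries a maximizer $x_{n+1}$ of $g_n$. It is *exact* if $v_n\equiv1$.

For $0<\beta<\nu$, the map $x\mapsto k(\cdot,x)\in\mathbb H$ and the prior sample paths are of class $C^\beta$. The prior is the sum of the centered posterior and an independent centered GP. Jensen's inequality and Fernique's theorem therefore give
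$$\mathbb P\big(\|g_n-\mu_n\|_{C^\beta(\mathcal X)}>v_nt\mid\mathcal H_n\big)\le Ce^{-ct^2}\tag{2}$$
for every history. The constants $C,c>0$ may change from line to line.

## 3. Failure of GP-TS on Lipschitz Objectives

We use two kinds of decision space, each with an exponent $q$ and a curve $\gamma$ through the origin.

- **(G1)** $\mathcal X$ is an interval with $0$ in its interior, $q=2$ and $\gamma(s)=s$.
- **(G2)** $d\ge2$, $1<q<2$, $\mathcal X=\{x:|x_1|^q+|(x_3,\dots,x_d)|\le x_2\le1\}$ and $\gamma(s)=(s,|s|^q,0,\dots,0)$. Subscripts here denote coordinates.

**Theorem 1 (Linear Regret).** *Assume (G1) or (G2), and let $1\le\alpha<q<\nu$. Suppose that, for some $K>0$,*
$$f(\gamma(s))=f(0)-K|s|^\alpha(1+o(1))\quad\text{as }s\to0.$$
*Let the noise be i.i.d. $N(0,\tau^2)$ with any $\tau>0$. Let $v_n>0$ be deterministic and nondecreasing, with $n(v_{n+1}/v_n-1)\to b$. Assume either that $b=0$, or that (G1) holds with $\alpha=1$ and $b\le1/12$.*

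*Then, with positive probability, $x_n\to0$ and $\mu_n(x)\to-\infty$ for every $x\in\mathcal X\setminus\{0\}$. In particular, if $f(0)<f^*$, then $\liminf_n\mathbb E\mathcal R_n/n>0$.*

An explicit example is $f(x)=2|x|^2-|x|^\alpha$, on $[-1,1]$ or on the body in (G2). It is Lipschitz and of class $C^\alpha$. Since $q$ is free in (G2), failure occurs in each dimension $d\ge2$ for every $\nu>1$ and every $\alpha<\min(\nu,2)$.

**Remark 1 (Mildness of the Assumptions).** The choice $\tau=1$, $v_n\equiv1$ is exact TS with correctly specified noise. The case $b=0$ also covers constant and polylogarithmic inflation. For the Matérn-5/2 kernel on an interval, the inflation prescribed by Chowdhury and Gopalan (2017) grows like $n^{1/12}$ up to logarithms, which is the case $b=1/12$. The condition on $f$ is local, and $K$ may be arbitrarily small.

The following heuristic explains the mechanism for $d=\alpha=1$. Suppose the queries have spread $w$ around the kink and the posterior mean has curvature $-A$ there. The slope is uncertain by about $1/(\sqrt n\,w)$, so TS moves its next query by $w\approx1/(A\sqrt n\,w)$. The kink causes residuals of order $w$, each of which adds about $w^3$ to $A$, so $A\approx nw^3$. These two relations give
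$$w\approx n^{-3/10},\qquad A\approx n^{1/10}.$$
A smooth kernel extrapolates this curvature to the whole domain. The chance of a distant query then decays like $\exp(-cn^{1/5})$, which is summable. The proof in Appendix EC.1 shows that this regime is stable.

Heavy-tailed noise can imitate a kink, so the failure extends to well-specified objectives.

**Corollary 1 (Heavy Tails).** *Assume (G1) with $\mathcal X=[-1,1]$, or (G2), and let $\nu>q$. For every $p\in(1,2)$ there are a nonconstant $f\in\mathbb H$ and a centered noise law with the following properties. The law depends only on $x$ and has uniformly bounded $p$-th moment. With positive probability, exact GP-TS converges to the global minimizer of $f$.*

## 4. No-Regret Without Forced Exploration: A Sharp Threshold

**Assumption 1.** $\mathcal X$ is an interval and $k$ is Matérn with $\nu=m-\frac12$ for an integer $m\ge1$. The noise is conditionally centered and $R$-sub-Gaussian. If $m\ge2$, then $f\in W^{m-1,\infty}(\mathcal X)$, that is, $f^{(m-2)}$ is Lipschitz. If $m=1$, then $f$ is any continuous function.

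### 4.1. Two Central Lemmas

Write $\mu_n(x)=T_nf(x)+\sum_{i\le n}\epsilon_ik_n(x_i,x)$, where $T_nf$ is the posterior mean computed from noiseless values. The first lemma rules out the divergence seen in Theorem 1.

**Lemma 1 (Bias).** *Under Assumption 1, for every $\eta>0$ there is $C_\eta$ such that $|T_nf-f|\le\eta+C_\eta\sigma_n$ on $\mathcal X$, for every $n$ and every design.*

Exact TS reaches only about $\sqrt{2\log n}$ standard deviations above the posterior mean. A noise bound of the form $C\sqrt{\log n}\,\sigma_n$ is therefore not enough. The second lemma makes the constant small for any group of observations that has little influence on the prediction.

**Lemma 2 (Noise).** *Under Assumption 1 there is $C_0=C_0(k,\mathcal X,R)$ with the following property. Let $\delta\in(0,1]$. Let $\mathcal S$ be a set of rounds such that the event $i\in\mathcal S$ is determined before $\epsilon_i$ is drawn, and put $\mathcal S_n=\mathcal S\cap[1,n]$. Almost surely there is a finite $C'$ such that*
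$$\Big|\sum_{i\in\mathcal S_n}\epsilon_ik_n(x_i,x)\Big|\le\Big(C'+C_0\delta^{1/8}\sqrt{\log(1+|\mathcal S_n|)}\Big)\sigma_n(x)$$
*for all $n$ and $x$ with $\sum_{i\in\mathcal S_n}k_n(x_i,x)^2\le\delta^2\sigma_n^2(x)$. For $\delta=1$ this last condition always holds.*

### 4.2. Regret Analysis

**Theorem 2 (No-Regret of Exact GP-TS).** *Under Assumption 1, exact GP-TS is no-regret. Moreover, almost surely, for every $\Delta>0$ the number of rounds $i\le n$ with $f(x_i)<f^*-\Delta$ is $O(\log^2n)$.*

The proofs are in Appendices EC.2–EC.4. Theorems 1 and 2 together give the following characterization.

**Corollary 2 (Sharp Thresholds).** *Consider exact GP-TS on an interval with nondegenerate Gaussian noise.*

*(a) For $\nu\in\{\frac12,\frac32,\frac52,\dots\}$, the Matérn-$\nu$ surrogate is no-regret on every Lipschitz objective if and only if $\nu\le\frac32$.*

*(b) The Matérn-5/2 surrogate is no-regret on every objective in $C^\alpha$ if and only if $\alpha\ge2$.*

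**Remark 2 (Mildness of Assumption 1).** The objectives allowed in Theorem 2 include the whole RKHS and almost every prior sample path. The algorithm uses no inflation and needs neither $R$ nor a norm bound. The noise may be heteroscedastic and much larger than the surrogate assumes.

## 5. Forced Exploration for General Rewards

The $\zeta_n$-greedy variant, as used by Zhang et al. (2026), queries a uniform point of $\mathcal X$ with probability $\zeta_n$ and follows exact TS otherwise.

**Theorem 3 (Continuous Objectives).** *Let $k$ be Matérn with any $\nu>0$, in any dimension $d$, and let $f$ be continuous. Suppose the noise is conditionally centered, with uniformly bounded conditional $p$-th moments for some*
$$\frac{4\nu+2d}{4\nu+d}<p\le2.$$
*If $\zeta_n\to0$ and $\zeta_n\ge cn^{-1/2}$, then $\zeta_n$-greedy GP-TS is no-regret.*

The proof is in Appendix EC.5. Bounded variance always suffices, and the noise need not have a density. Thus, at the exploration rate $n^{-1/2}$ that Zhang et al. (2026) use in their experiments, a single Matérn GP is already no-regret for general rewards.

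## 6. Concluding Remarks

A prior with full support does not guarantee that TS explores. On an interval, the Matérn-5/2 surrogate is safe on $C^2$ and on no larger Hölder class, whereas the Matérn-3/2 surrogate is safe on all Lipschitz functions.

The results have three limitations. First, the proof of Theorem 1 gives no useful numerical lower bound on the failure probability, and for $d\ge2$ it uses the bodies (G2) rather than a cube. Second, Theorems 2 and 3 are asymptotic for each fixed objective, and we do not know an analogue of Theorem 2 for $d\ge2$. Third, the hyperparameters are fixed throughout. Whether learning them removes the failure is open.

## References

Abbasi-Yadkori Y (2013) *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta.

Benaïm M (1999) Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.

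Bogunovic I, Krause A (2021) Misspecified Gaussian process bandit optimization. *NeurIPS*.

Borkar VS (1997) Stochastic approximation with two time scales. *Systems Control Lett.* 29.

Bull AD (2011) Convergence rates of efficient global optimization algorithms. *J. Mach. Learn. Res.* 12.

Chowdhury SR, Gopalan A (2017) On kernelized multi-armed bandits. *ICML*.

Diaconis P, Freedman D (1986) On the consistency of Bayes estimates. *Ann. Statist.* 14.

Hamidi N, Bayati M (2020) On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

Hu H, Simchi-Levi D (2026) Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.

Kim H, Hong J, Lee K (2026) Exploration strategies for Gaussian process bandit optimization with inference regret guarantees. arXiv:2610.16187.

Kleinberg R (2004) Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*.

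Lai TL, Robbins H (1982) Iterated least squares in multiperiod control. *Adv. Appl. Math.* 3.

Målqvist A, Peterseim D (2014) Localization of elliptic multiscale problems. *Math. Comp.* 83.

Maran D, Szepesvári C (2026) Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.

Mettu RR, Plaxton CG (2003) The online median problem. *SIAM J. Comput.* 32.

Passenbrunner M, Shadrin A (2014) On almost everywhere convergence of orthogonal spline projections with arbitrary knots. *J. Approx. Theory* 180. arXiv:1308.4824.

Roy S, Jaiswal P, Bhattacharya A, Pati D, Mallick BK (2026) Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors. arXiv:2602.14472.

Russo D, Van Roy B (2014) Learning to optimize via posterior sampling. *Math. Oper. Res.* 39.

Schreurs J, Fanuel M, Suykens JAK (2020) Ensemble kernel methods, implicit regularization and determinantal point processes. arXiv:2006.13701.

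Shadrin A (2001) The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence. *Acta Math.* 187.

Takeno S, Iwazaki S (2026) On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.

Volkov YS (2012) Convergence analysis of an interpolation process for the derivatives of a complete spline. *J. Math. Sci.* 187.

Wang W, Zhang X (2026) On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386.

Whitehouse J, Wu ZS, Ramdas A (2023) On the sublinear regret of GP-UCB. *NeurIPS*.

Xu Y (2026) Bellman-sufficient information complexity. arXiv:2606.11171.

Yarotsky D (2013) Examples of inconsistency in optimization by expected improvement. *J. Global Optim.* 56.

Zhang Z, Ren T, Peng Y (2026) Nonparametric Bayesian optimization for general rewards. arXiv:2602.07411.

Zhdanov F, Kalnishkan Y (2013) An identity for kernel ridge regression. *Theoret. Comput. Sci.* 473.

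# Appendix

## EC.1. Proofs of Theorem 1 and Corollary 1

We define a reference trajectory for a few statistics of the history and show that it is stable. We then show that the algorithm comes close to it with positive probability.

### EC.1.1. The Location of the Next Query

For a function $h$ on $\mathcal X$, write $h(s)$ for $h(\gamma(s))$ and $h'(0)$ for its derivative in $s$. Fix $\beta_0\in(q,\nu)$ and let $\|\cdot\|_*$ be the $C^{\beta_0}(\mathcal X)$ norm, so that $\|h\|_*\le C\|h\|$. Put
$$r=\frac1{q-1},\qquad \Phi(t)=\operatorname{sgn}(t)|t|^r.$$

The elements $e_s=k(\cdot,\gamma(s))$ of $\mathbb H$ satisfy
$$e_s=e_0+se'+\rho_s,\qquad \rho_s=|s|^q(e''+o(1))\quad\text{as }s\to0.$$
In (G1), $e'$ and $2e''$ are the first two derivatives of $x\mapsto k(\cdot,x)$ at $0$. In (G2), $e'$ and $e''$ are its partial derivatives in the first two coordinates. In both cases $e'$ is orthogonal to $e_0$ and $e''$, and
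$$h(s)=h(0)+sh'(0)+O(\|h\|\,|s|^q),\qquad h\in\mathbb H.\tag{EC.1}$$

Let $m_j=\int t^j\varpi(dt)$, so that $\|e_0\|^2=m_0$ and $\|e'\|^2=m_1$. Let $\Pi$ be the orthogonal projection onto $\{e_0,e'\}^\perp$ and put $\psi=\Pi e''$. Explicitly,
$$\psi(x)=\frac12\int\Big(t^2x^2+\frac{m_1}{m_0}-t\Big)e^{-tx^2/2}\varpi(dt)\ \text{ in (G1)},\qquad \psi(x)=x_2\int te^{-t|x|^2/2}\varpi(dt)\ \text{ in (G2)}.$$
Thus $\psi(0)=0$ and $\psi>0$ on $\mathcal X\setminus\{0\}$. In (G1) this follows from Chebyshev's association inequality: $m_1/m_0-t$ has integral zero, and both it and $e^{-tx^2/2}$ decrease in $t$.

**Lemma EC.1.** *(a) As $\|h+\psi\|_*\to0$, every maximizer of $h$ on $\mathcal X$ equals $\gamma(s)$ with*
$$s=(1+o(1))\,\Phi\big(h'(0)/(q\|\psi\|^2)\big).$$
*(b) For every history and every open interval $I$ of sufficiently small parameters, the next query lies in $\gamma(I)$ with positive probability.*

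*Proof.* (a) The maximizers tend to $0$ because $\psi$ is positive elsewhere. In (G2), near $0$, the gradient of $h$ is close to $-m_1$ times the second unit vector. Moving from $x$ to $\gamma(x_1)$ lowers the second coordinate by $x_2-|x_1|^q\ge|(x_3,\dots,x_d)|$. This strictly increases $h$ unless $x=\gamma(x_1)$, so the maximizers lie on the curve.

Along the curve, $h(s)=h(0)+sh'(0)-(\|\psi\|^2+o(1))|s|^q$. Let $s_0=\Phi(h'(0)/(q\|\psi\|^2))$. If $s_0=0$, the maximizer is $s=0$. Otherwise
$$h(ts_0)-h(0)=\|\psi\|^2|s_0|^q\big(qt-(1+o(1))|t|^q\big),$$
and comparison with $t=1$ forces $t\to1$ at a maximizer.

(b) The point $\gamma(s)$ is the unique maximizer of a polynomial: $-(x-s)^2$ in (G1), and $q\operatorname{sgn}(s)|s|^{q-1}x_1-x_2$ in (G2). By the argument in (a), every function $C^1$-close to this polynomial is maximized on the curve near $\gamma(s)$.

The Cameron–Martin space of the posterior is $\mathbb H$ with an equivalent norm, so its support in $C^1(\mathcal X)$ is the closure of $\mathbb H$. This closure contains the polynomials, because $\mathbb H$ contains every function with a smooth, compactly supported Fourier transform. ∎

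### EC.1.2. The Reference Trajectory

Let $Z\sim N(0,1)$ and define
$$\kappa=\frac{3-2b}{2\alpha+4q},\qquad\theta=q\kappa-\frac12,\qquad a_\beta=1-\beta\kappa,\qquad c_\beta=\mathbb E|\Phi(Z)|^\beta.$$
The hypotheses give $0<\kappa<1/2$ and $0<\theta\le1/10$. Also
$$a_\alpha=\tfrac12+b+2\theta,\qquad a_q=\tfrac12-\theta,\qquad a_{\alpha+q}=b+\theta.$$

By log-convexity of moments, $\mathbb E|Z|^{x+y}/(\mathbb E|Z|^x\,\mathbb E|Z|^y)$ increases in $x,y\ge0$. It equals $2$ at $(x,y)=(1,2)$. Since $r\alpha\ge1$ and $rq=r+1\ge2$, we get $c_{\alpha+q}\ge2c_\alpha c_q$. Hence
$$D=c_{\alpha+q}-\frac{c_\alpha c_q}{a_\alpha}>0,\qquad\chi=\frac{c_\alpha}{D}\Big(\frac1{a_\alpha}-1\Big)>0.$$
We shall also need the inequality
$$r\varrho(\alpha+q)<1-\varrho,\qquad\text{where }\varrho=\frac{c_\alpha c_q\,a_{\alpha+q}}{c_{\alpha+q}\,a_\alpha a_q}.\tag{EC.2}$$

If $b=0$, then $a_\alpha a_q\ge1/4$, so $\varrho\le2\theta=(q-\alpha)/(\alpha+2q)\le1/5$. The left side of (EC.2) is then at most $(\alpha+q)/(\alpha+2q)\le2/3$, which suffices. In the other case (EC.2) reads $\varrho<1/4$, and $\varrho=5(1+6b)/(4(7+2b)(1+b))$ is below $1/4$ for $b\le1/12$.

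For a constant $w_*$ chosen below, set
$$w_n=w_*(v_nn^{-3/2})^{1/(\alpha+2q)}=n^{-\kappa+o(1)},\qquad\iota_n=\sqrt n\,w_n^q=n^{-\theta+o(1)}.$$
We drop the subscript $n$ when no confusion can arise. Then
$$nw^{\alpha+q}\asymp v/\iota,\qquad v/\sqrt n\asymp\iota^2w^\alpha.\tag{EC.3}$$

Suppose $x_i=\gamma(s_i)$ for all $i\le n$. Let $\bar s$ be the mean of the $s_i$ and let $S_\beta=\sum_{i\le n}|s_i|^\beta$. Let $\varsigma^2$ be the uninflated posterior variance of the slope at $0$. The state consists of
$$z_\beta=\frac{a_\beta S_\beta}{c_\beta nw^\beta}-1\quad(\beta=\alpha,\,q,\,2,\,\alpha+q),\qquad\xi=\frac{\bar s}{w},\qquad u=\frac{\mu_n'(0)}{v\varsigma}.$$
Put $z=(z_\alpha,z_q,z_2,z_{\alpha+q},\xi)\in\mathbb R^5$, keeping both $z_q$ and $z_2$ when $q=2$. Put $U=u+\chi\xi$. The inner-product norm $|z|$ is chosen in Section EC.1.4.

Fix a small $\delta>0$ and then a large even $N$. We consider histories whose first $N$ responses satisfy
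$$\big|y_i-f(0)+K|s_i|^\alpha\big|<|s_i|^\alpha/N.\tag{EC.4}$$
A time $n\ge N$ is *regular* if the following three conditions hold.

1. $x_i=\gamma(s_i)$ and $|s_i|\le w_{i\vee N}\log^{2r}(i\vee N)$ for all $i\le n$.
2. $|\sum_{N<i\le n}\epsilon_i|\le\sqrt n\log n$ and $\|\sum_{N<i\le n}\epsilon_i\rho_{s_i}\|\le1$.
3. $|z|\le\delta$ and $|U|\le\delta^{3/2}$.

From now on, implied constants do not depend on $n$, $N$ or $\delta$. The symbol $o(1)$ tends to zero as $N\to\infty$, uniformly over regular times $n\ge N$. The symbol $L$ stands for a constant times a fixed power of $\log n$.

At a regular time, $u=O(\delta)$ and $\sum_{i\le n}|s_i|^{2q}=o(1)$, the latter because $2q\kappa>1$. Since $\varrho<1$ and $\kappa<1/2$, we also have
$$A:=K\Big(S_{\alpha+q}-\frac{S_\alpha S_q}{n}\Big)\asymp\frac v\iota\to\infty,\qquad J:=S_2-n\bar s^2\asymp nw^2\to\infty.$$

### EC.1.3. The Posterior at a Regular Time

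Let $G(s)$ be the uninflated posterior covariance between the slope at $0$ and the value at $s$.

**Lemma EC.2.** *At a regular time, $\varsigma^2J=1+o(1)$ and $\|\mu_n+A\psi\|=o(A)$. Uniformly for $|s|\le Lw$,*
$$\sigma_n(s)=o(1),\qquad G(s)=\varsigma^2\big(s-\bar s+o(w)\big),\qquad\mu_n(s)=f(0)-\frac{KS_\alpha}{n}+o(w^\alpha).$$

*Proof.* Any $\phi\in\mathbb H$ satisfies $\phi(s)=n^{-1}\sum_i\phi(s_i)+o(\|\phi\|)$. Hence $\sigma_n(s)=o(1)$.

*The covariance.* Let $\phi_0=e_0/m_0$ and $\phi_1=e'/m_1$. By (EC.1), $\phi_0(s)=1+O(|s|^q)$ and $\phi_1(s)=s+O(|s|^q)$. We have $Q_n(G,\phi)=\phi'(0)$ for all $\phi$, and so $Q_n(G)=G'(0)=\varsigma^2$. Testing with $\phi_0$ and $\phi_1$ and using Cauchy–Schwarz gives
$$\sum_iG(s_i)=O(\varsigma),\qquad\sum_is_iG(s_i)=1+O(\varsigma).$$
Now apply (EC.1) to $G$:
$$1+O(\varsigma)=\sum_i(s_i-\bar s)G(s_i)=\varsigma^2J+o(\varsigma\sqrt J).$$
As $J\to\infty$, this gives $\varsigma^2J=1+o(1)$. The first of the two sums gives $G(0)=-\varsigma^2\bar s+O(\varsigma w^q)$, since $1/n=O(w^q)$. The formula for $G(s)$ follows because $\varsigma w\asymp n^{-1/2}$ and $Lw^q=o(n^{-1/2})$.

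*The mean.* Let $d_i=y_i-\mu_n(s_i)$ and $W=\sum_id_i\rho_{s_i}$. By (1), $\mu_n=\sum_id_ie_{s_i}$. Therefore
$$\mu_n=\mu_n(0)\phi_0+\mu_n'(0)\phi_1+\Pi W,\qquad\mu_n(0)=m_0\sum_id_i+\langle W,e_0\rangle.$$
By (EC.3), $|\mu_n'(0)|\le v\varsigma\asymp\iota^2w^{\alpha-1}=o(1)$. With $M=1+|\mu_n(0)|+\|W\|$, we thus have $\|\mu_n\|=O(M)$ and $\sum_id_i=O(M)$.

Put $Y=f(0)-\mu_n(0)$. By (EC.1) and (EC.4),
$$d_i=Y-K|s_i|^\alpha(1+o(1))+\epsilon_i\mathbf 1_{\{i>N\}}-\mu_n'(0)s_i+O(M|s_i|^q).$$
Sum this identity, first as it stands and then after multiplying by $\rho_{s_i}$. Using regularity and (EC.3), we obtain
$$Y=\frac{KS_\alpha}n+o(w^\alpha)+O(Mw^q),$$
$$W=(YS_q-KS_{\alpha+q})e''+o(|Y|S_q+S_{\alpha+q})+O(v)+o(M).$$
Since $w^qS_q\asymp\iota^2=o(1)$, these relations imply $M=O(A)$. Then $Mw^q=O(v/\sqrt n)=o(w^\alpha)$, and consequently $W=-Ae''+o(A)$. This proves $\|\mu_n+A\psi\|=o(A)$.

Finally, for $|s|\le Lw$, (EC.1) gives $\mu_n(s)-\mu_n(0)=O(Lv/\sqrt n)=o(w^\alpha)$. ∎

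### EC.1.4. One Step of the Algorithm

Write $g_n'(0)=v\varsigma(u+Z)$, where $Z$ is standard normal given $\mathcal H_n$. Call step $n$ *good* if $|Z|$, $|\epsilon_{n+1}|$ and $\|g_n-\mu_n\|_*/v$ are all at most $\log n$. By (2), a step fails to be good with conditional probability at most $Ce^{-c\log^2n}$.

At a good step from a regular time, $\|g_n/A+\psi\|_*=o(1)$. Lemma EC.1 then gives $x_{n+1}=\gamma(s_{n+1})$ with
$$s_{n+1}=(1+o(1))\,\hat w\,\Phi(u+Z),\qquad\hat w=\Big(\frac{v}{q\|\psi\|^2A\sqrt J}\Big)^r.\tag{EC.5}$$
In particular, condition 1 persists at time $n+1$.

At $z=0$, the ratio $(\hat w/w)^{q-1}$ is a constant multiple of $w_*^{-(\alpha+2q)}$. Choose $w_*$ to make it equal to 1. Then
$$\frac{\hat w}w=1+\omega+O(\delta^2),\qquad\omega=-r\Big(\frac{z_2}2+\frac{z_{\alpha+q}-\varrho z_\alpha-\varrho z_q}{1-\varrho}\Big).\tag{EC.6}$$
The identity $\frac{d}{du}\mathbb Eh(u+Z)=\mathbb E[Zh(u+Z)]$ and the relation $r+1=rq$ give, with errors $O(u^2)$,
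$$\mathbb E|\Phi(u+Z)|^\beta\simeq c_\beta,\quad\mathbb E\Phi(u+Z)\simeq c_qu,\quad\mathbb E\big[\Phi(u+Z)|\Phi(u+Z)|^\alpha\big]\simeq c_{\alpha+q}u.\tag{EC.7}$$

By the *drift* of a variable we mean the conditional expectation of its increment multiplied by the indicator of a good step.

**The slow variables.** Since $w_{n+1}/w_n=1-(\kappa+o(1))/n$, the increments of $z_\beta$ and $\xi$ at a good step are
$$\frac{a_\beta}n\Big(\frac{|s_{n+1}|^\beta}{c_\beta w^\beta}-1-z_\beta+o(1)\Big)\qquad\text{and}\qquad\frac1n\Big(\frac{s_{n+1}}w-(1-\kappa)\xi+o(1)\Big).$$
Both are bounded by $L/n$. Use (EC.5)–(EC.7) and $u=-\chi\xi+O(\delta^{3/2})$. The drift of $z$ is then $n^{-1}(\Lambda z+O(\delta^{3/2})+o(1))$, where
$$(\Lambda z)_\beta=a_\beta(\beta\omega-z_\beta),\qquad(\Lambda z)_\xi=-(1-\kappa+c_q\chi)\xi.$$

All eigenvalues of $\Lambda$ have negative real part. This is clear for the $\xi$ block. Suppose the other block has an eigenvalue $x$ with $\operatorname{Re}x\ge0$. Its eigenvector satisfies $z_\beta=\beta\omega h_\beta$, where $h_\beta=a_\beta/(x+a_\beta)$, so $\omega\ne0$. Substituting in (EC.6) gives
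$$\frac1r+h_2+\frac{(\alpha+q)h_{\alpha+q}-\varrho\alpha h_\alpha-\varrho qh_q}{1-\varrho}=0.$$
But $0<\operatorname{Re}h_\beta\le1$, so by (EC.2) the left side has positive real part. This is a contradiction.

By Lyapunov's theorem, we can choose the inner-product norm on $\mathbb R^5$ so that $|I+\Lambda/n|\le1-c_*/n$ for large $n$, with $0<c_*<1/2$.

**The fast variable.** With $s=s_{n+1}$, the Gaussian update is
$$\mu_{n+1}'(0)=\mu_n'(0)+\frac{G(s)\,(y_{n+1}-\mu_n(s))}{1+\sigma_n^2(s)},\qquad\varsigma_{n+1}^2=\varsigma^2-\frac{G(s)^2}{1+\sigma_n^2(s)}.$$
Hence $v\varsigma$ changes by a factor $1+O(L/n)$. By Lemma EC.2, the increment of $u$ is
$$(1+o(1))\frac{\varsigma w}v\Big(\frac sw-\xi+o(1)\Big)\Big[Kw^\alpha\Big(\frac{S_\alpha}{nw^\alpha}-(1+o(1))\Big|\frac sw\Big|^\alpha+o(1)\Big)+\epsilon_{n+1}\Big]+O\Big(\frac Ln\Big).$$
The coefficient of $\epsilon_{n+1}$ is determined before that variable is drawn, and its truncation is symmetric. So that term contributes nothing to the drift.

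Define
$$\lambda_n=\frac{Kw^\alpha}{v\sqrt{nc_2/a_2}}\asymp\frac1{n\iota^2}=n^{-1+2\theta+o(1)}.$$
By (EC.5)–(EC.7), the drift of $u$ is
$$\lambda_n\Big[\Big(\frac{c_\alpha c_q}{a_\alpha}-c_{\alpha+q}\Big)u-\Big(\frac{c_\alpha}{a_\alpha}-c_\alpha\Big)\xi+O(\delta^2)+o(1)\Big]=\lambda_n\big[-DU+O(\delta^2)+o(1)\big].$$
Since $L/n=o(\lambda_n)$, the same formula holds for the drift of $U$. The increment of $U$ at a good step is bounded by $L/\sqrt n$.

### EC.1.5. Proof of Theorem 1

**Step 1: Reaching the trajectory.** If $V$ is uniform on $(0,1)$ and independent of $Z$, then $\mathbb E|V^{-\kappa}\Phi(Z)|^\beta=c_\beta/a_\beta$ for our four exponents. Truncate and discretize this symmetric law. For all large even $N$, we obtain nonzero numbers $s_1,\dots,s_N$, symmetric about $0$, with $|s_i|\le C_\delta w_N$ and $|z|<\delta^2$.

Give these points the responses $y_i=f(0)-K|s_i|^\alpha$. By reflection symmetry, $u=\xi=0$. Every sufficiently close history on the curve therefore satisfies (EC.4), is regular at time $N$, and has $|z|,|U|<\delta^2$. By Lemma EC.1(b) and $\tau>0$, such a history occurs with positive probability. We condition on it.

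**Step 2: Staying near the trajectory.** Let $T$ be the first time after $N$ that is not regular. For $N\le n<T$, multiply the increments of $z$ and $U$ by the indicator of a good step and subtract their drifts. Call the results $\pi_n$ and $\pi_n'$, and set both to zero for $n\ge T$. They are martingale differences bounded by $L/n$ and $L/\sqrt n$.

With probability $1-o(1)$, all steps from $N$ onward are good. Then, for $n<T$, with time now shown as an argument,
$$z(n+1)=\Big(I+\frac\Lambda n\Big)z(n)+\frac{O(\delta^{3/2})+o(1)}n+\pi_n,$$
$$U(n+1)=(1-D\lambda_n)U(n)+\lambda_n\big(O(\delta^2)+o(1)\big)+\pi_n'.$$
Unroll these recursions. The initial values and the error terms contribute $O(\delta^{3/2})+o(1)$ to $z(n)$ and $O(\delta^2)+o(1)$ to $U(n)$.

The remaining terms are martingale sums with deterministic weights. For $z(n)$, the squared bounds on the summands add up to at most $C\sum_{i\ge N}(i/n)^{2c_*}(\log i)^C/i^2\le n^{-c_*}$. For $U(n)$, they add up to at most
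$$L\sum_{i=N}^{n-1}\iota_i^2\lambda_i\prod_{j=i+1}^{n-1}(1-D\lambda_j)\le n^{-\theta}.$$
To see this, note that $\sum_i\lambda_i\prod_j(1-D\lambda_j)\le1/D$, that $\iota_i^2=n^{-2\theta+o(1)}$ for $i\ge n/2$, and that the product is at most $e^{-n^\theta}$ for $i<n/2$. By Azuma's inequality and a union bound over $n\ge N$, both martingale sums stay below $\delta^2$ with probability $1-o(1)$.

Condition 2 also holds up to and including time $T$ with probability $1-o(1)$. Its first part follows from Gaussian tail bounds. Its second part follows from Doob's inequality in $\mathbb H$, because the total variance is $O(\sum_{i>N}w_i^{2q}\log^{4rq}i)=o(1)$.

Choose $\delta$ small and then $N$ large. On the intersection of these events, a finite $T$ would satisfy all three regularity conditions. Thus $T=\infty$ with positive probability. On that event, $x_n\to0$ by condition 1. The $o(1)$ in Lemma EC.2 is uniform in $n\ge N$, and the same proof shows that it vanishes as $n\to\infty$ with $N$ fixed: any finite set of observations contributes $o(A)$ to $W$, except through the term $O(M|s_i|^q)$ in $d_i$.

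It remains to show that $\mu_n(x)\to-\infty$ for every $x\ne0$, which we do directly from the uniform estimate. In (G2), $\psi(x)\ge cx_2$ on $\mathcal X$, and $x_2\ge|x_1|^q+|(x_3,\dots,x_d)|$. In (G1), $\psi(x)\ge cx^2$. In either case, Taylor's formula gives
$$|h(x)-h(0)-x_1h'(0)|\le C\|h\|\,\psi(x),\qquad h\in\mathbb H,\ x\in\mathcal X.$$
Apply this to $h=\mu_n+A\psi$, whose norm is at most $A/(2C)$ for large $N$. Since $\mu_n(0)$ and $\mu_n'(0)$ are bounded, $\mu_n(x)\le O(1)-A\psi(x)/2\to-\infty$.

Finally, $\mathcal R_n/n\to f^*-f(0)$ on the same event, and Fatou's lemma gives the regret bound. ∎

### EC.1.6. Proof of Corollary 1

Take $f=\psi$, whose unique minimizer on $\mathcal X$ is $0$. Let $p'=p/(p-1)>2$. For $b=0$ we have $\alpha\kappa\to1/2$ as $\alpha\uparrow q$, so we can choose $\alpha\in[1,q)$ with $\alpha\kappa p'>1$.

Put $P(x)=(|x|/3)^{\alpha p'}<1$. At $x\ne0$, let the noise be
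$$Z+|x|^\alpha\big(B/P(x)-1\big),$$
where $Z\sim N(0,1)$ and $B\sim\mathrm{Bernoulli}(P(x))$ are independent. At $x=0$, let it be $Z$. This noise is centered. Its $p$-th moment is bounded because $|x|^{\alpha p}P(x)^{1-p}=3^{\alpha p}$.

Until some $B$ equals 1, the run coincides with a run on the objective $\psi(x)-|x|^\alpha$ under Gaussian noise. Theorem 1 applies to that run. On the event $T=\infty$ we have $|x_n|\le n^{-\kappa+o(1)}$, so $\sum_nP(x_n)<\infty$. Given such a run, the probability that every $B$ vanishes is $\prod_n(1-P(x_n))>0$. ∎

## EC.2. Proof of Lemma 1

In Sections EC.2–EC.4 we rescale so that $\mathcal X=[0,1]$. The RKHS is $H^m(\mathbb R)$, with $\|h\|^2=\sum_{j=0}^mb_j\int(h^{(j)})^2$ for constants $b_j>0$. Write $\|\cdot\|_W$ for the $W^{m-1,\infty}$ norm. Extend $f$, with comparable norm, to a function supported in $(-1,2)$.

**Step 1: Spline interpolation.** For a finite set $S\subset[0,1]$, let $s_S$ minimize $\int(h^{(m)})^2$ over $h\in H_0^m[-1,2]$ subject to $h=f$ on $S$. Then
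$$\|s_S\|_W\le C\|f\|_W,\tag{EC.8}$$
with $C$ independent of $S$. This bound is known (see Volkov 2012). We include a derivation from the following result.

Let $N_i$ be the B-splines of order $m$ on $[-1,2]$ with interior knots $S$, normalized to sum to one. Let $(a_{ij})$ be the inverse of their Gram matrix. Theorem 1.2 of Passenbrunner and Shadrin (2014) states that $|a_{ij}|\le C\vartheta^{|i-j|}/h_{ij}$. Here $h_{ij}$ is the length of the longest knot interval in the convex hull of the two supports, and $C$ and $\vartheta<1$ depend only on $m$. In particular, $|a_{ij}|\int N_j\le C\vartheta^{|i-j|}$.

Let $P$ be the $L^2$ projection onto these splines. Fix $x$, and let $i_x$ be the last index whose support starts at or before $x$. The B-spline coefficients of $P\mathbf 1_{[-1,x]}$ are $\sum_ja_{ij}\int_{-1}^xN_j$. Since $P1=1$, they differ from $\mathbf 1_{\{i\le i_x\}}$ by at most $C\vartheta^{|i-i_x|}$. The total variation of a spline is at most that of its coefficient sequence, so $P\mathbf 1_{[-1,x]}$ has variation at most $C$.

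For smooth $f$ we have $s_S^{(m)}=Pf^{(m)}$. Hence
$$s_S^{(m-1)}(x)=\int f^{(m)}\,P\mathbf 1_{[-1,x]}=-\int f^{(m-1)}\,d\big(P\mathbf 1_{[-1,x]}\big).$$
This gives (EC.8) for smooth $f$. The general case follows by mollification.

**Step 2: Smoothing splines.** Let $u_0$ minimize $b_m\int(h^{(m)})^2+\sum_i(f-h)^2(x_i)$ over $H_0^m[-1,2]$. Let $k^0$ be the reproducing kernel of this space under the first term, and let $K$ be its Gram matrix at the queries. With $\mathbf f=(f(x_i))_i$ and $\mathbf k=(k^0(x_i,x))_i$,
$$u_0(x)=-\frac1{\det(K+I)}\det\begin{pmatrix}K+I&\mathbf f\\\mathbf k^\top&0\end{pmatrix}=\sum_{S\subset\{1,\dots,n\}}\frac{\det K_S}{\det(K+I)}\,s_S(x).$$
The second equality is the expansion in principal minors, with $s_S$ interpolating at the queries indexed by $S$. Bordered minors with $\det K_S=0$ vanish, because $K_Sa=0$ implies $\mathbf k_S^\top a=0$. The weights are nonnegative and sum to one, so $\|u_0\|_W\le C\|f\|_W$.

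**Step 3: The Matérn kernel.** Extend $u_0$ by zero. Let $\chi$ be smooth, equal to 1 on $[0,1]$, and supported in $(-1,2)$. For $\phi\in\mathbb H$, combine (1) with the optimality condition for $u_0$ tested on $\chi\phi$. This gives
$$Q_n(T_nf-u_0,\phi)=-b_m\int u_0^{(m)}\big((1-\chi)\phi\big)^{(m)}-\sum_{j<m}b_j\int u_0^{(j)}\phi^{(j)}.$$
The first integral involves only $[-1,0]$ and $[1,2]$. On each of these, $u_0$ is a polynomial of degree below $2m$ that is bounded by $C\|f\|_W$. So the right side is at most $C\|f\|_W\|\phi\|$.

Taking $\phi=T_nf-u_0$ gives $\|T_nf-u_0\|\le C\|f\|_W$. Therefore $\|T_nf\|_W\le C\|f\|_W$ for every design.

**Step 4: Conclusion.** For $m=1$, approximate $f$ uniformly by some $h\in\mathbb H$. Apply Step 3 to $f-h$, and use $|T_nh-h|\le\|h\|\sigma_n$, which follows from (1).

For $m\ge2$, the function $f-T_nf$ is bounded and Lipschitz, uniformly over designs. Suppose its absolute value exceeds $\eta$ at $x$. Then it has constant sign and absolute value above $\eta/2$ within distance $c\eta$ of $x$. Let $0\le\phi\le1$ be a smooth bump supported there, with $\phi(x)=1$. By (1) and integration by parts,
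$$\frac\eta2\sum_i\phi(x_i)\le\Big|\sum_i(f-T_nf)(x_i)\,\phi(x_i)\Big|=|\langle T_nf,\phi\rangle|\le C_\eta.$$
Hence $Q_n(\phi)\le C_\eta$, and $\sigma_n(x)$ is bounded below in terms of $\eta$. As $f-T_nf$ is bounded, the lemma follows. ∎

## EC.3. Proof of Lemma 2

Fix $n$ and $x$. Put $G=k_n(\cdot,x)$ and $\sigma=\sigma_n(x)$. For a set $I$, define
$$\|\phi\|_I^2=\sum_jb_j\int_I(\phi^{(j)})^2,\qquad E_I(\phi)=\|\phi\|_I^2+\sum_{i\le n:\,x_i\in I}\phi(x_i)^2.$$
Then $E_{\mathbb R}(G)=\sigma^2$.

**Step 1: Decay of energy.** Call a closed interval $I\subset[-2,3]$ *pinned* if it contains $m$ closed balls, with centers $c_j$ and radii $\rho_j$, such that

- the $j$-th ball holds at least $\rho_j^{-2\nu}$ queries, and
- $|c_j-c_l|\ge4\max(\rho_j,\rho_l)$ for $j\ne l$.

We claim that there is $\vartheta<1$ such that
$$E_{I'}(G)\le\vartheta^j\sigma^2\quad\text{if $j$ disjoint pinned intervals separate $x$ from the interval }I'.\tag{EC.9}$$

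Let $I$ be pinned and put $E=E_I(G)$. Each ball contains a query $p_j$ with $|G(p_j)|\le\rho_j^\nu\sqrt E$, and $|p_j-p_l|\ge\rho_j$ for $l\ne j$. Since $\nu>m-1$, the Lagrange interpolant of $G$ at these points is bounded on $I$ by
$$\sum_j\rho_j^\nu\,(|I|/\rho_j)^{m-1}\sqrt E\le m|I|^\nu\sqrt E.$$
By Rolle's theorem, the interpolation error is at most $|I|^{m-1}\int_I|G^{(m)}|\le C|I|^\nu\sqrt E$. The interpolation inequality for intermediate derivatives then gives $\|G^{(j)}\|_{L^2(I)}\le C|I|^{m-j}\sqrt E$ for all $j\le m$.

Suppose $I=[a,a']$ lies to the right of $x$. Let $\chi$ rise smoothly from 0 to 1 across $I$, with $|\chi^{(j)}|\le C|I|^{-j}$. By Leibniz's rule, $E_I(\chi G)\le CE$. Since $Q_n(G,\chi G)=(\chi G)(x)=0$, Cauchy–Schwarz gives $E_{(a',\infty)}(G)\le CE$. Equivalently,
$$E_{(a',\infty)}(G)\le\frac C{1+C}\,E_{[a,\infty)}(G).$$
Iteration and symmetry prove (EC.9).

**Step 2: A partition.** In this step, "points" are the $\ell=|\mathcal S_n|\ge1$ queries indexed by $\mathcal S_n$, counted with multiplicity. For a point $y$, let $\rho(y)$ be the smallest $\rho$ such that at least $\rho^{-2\nu}$ points lie within distance $\rho$ of $y$. Then $1/\ell\le\rho(y)\le1$.

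Scan the points in nondecreasing order of $\rho$. Make $y$ a *center* if it is farther than $4\rho(y)$ from all earlier centers. Cut $[-2,3)$ into half-open *cells* by choosing, between each two consecutive centers, an element of $\mathbb Z/\ell$ nearest to their midpoint.

Each cell contains the ball of radius $\rho(c)$ about its center $c$. Any $m$ consecutive cells therefore contain a pinned interval. Writing $E_I=E_I(G)$ and summing over cells, (EC.9) gives
$$\sum_IE_I^{1/2}\le C\sigma,\qquad\sum_IE_I^{1/4}\le C\sigma^{1/2}.\tag{EC.10}$$

A point $y$ in the cell of $c$ satisfies $|y-c|\le4\rho(y)+1/\ell\le5\rho(y)$. So the points of that cell in the shell $2^{-j-1}<|y-c|\le2^{-j}$ have $\rho(y)>2^{-j}/10$. Covering the shell by intervals of length $2^{-j}/10$ shows that there are at most $C2^{2\nu j}$ such points.

**Step 3: The information in one cell.** Let $K_I$ be the Gram matrix, at the points of a cell $I$, of the reproducing kernel of $(H^m(I),\|\cdot\|_I)$. We show that, for $\ell$ large in terms of $\delta$,
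$$\log\det(\mathrm{Id}+K_I/\delta)\le C\delta^{-3/4}\log\ell.\tag{EC.11}$$

Since $|I|\ge1/\ell$, we have $|\phi^{(j)}(c)|^2\le C\ell\|\phi\|_I^2$ for $j<m$. Taylor's formula at $c$ therefore gives $K_I\preceq K'+CK''$. Here $K'$ has rank at most $m$ and trace at most $C\ell^2$. The matrix $K''$ is the covariance of $(m-1)$-fold integrated two-sided Brownian motion started at $c$.

On positive semidefinite matrices, the function $\log\det(\mathrm{Id}+\cdot/\delta)$ is monotone, subadditive, and at most the sum of its values on diagonal blocks. We bound the resulting terms separately.

- The matrix $K'$ contributes at most $m\log(1+C\ell^2/\delta)$.
- The block of $K''$ for points within $1/\ell$ of $c$ has trace at most $C\ell^{1-2\nu}\le C$. It contributes at most $C/\delta$.
- There remain $O(\log\ell)$ shells. On the $j$-th shell, the process is $2^{-\nu j}$ times a rescaled process on $[-1,1]$ whose increments have variance at most $C|t-t'|$. Replace it by its value at one point on each of $M=\lceil\delta^{-1/2}\rceil$ equal subintervals. By Step 2, the block is dominated by a matrix of rank at most $M$ and trace at most $C$, plus a matrix of trace at most $C/M$. It contributes at most $M\log(1+C/\delta)+C/(M\delta)\le C\delta^{-3/4}$.

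This proves (EC.11).

**Step 4: Concentration.** We use the self-normalized inequality in separable Hilbert spaces (Abbasi-Yadkori 2013, Whitehouse et al. 2023). Let $a_i$ be predictable vectors with Gram matrices $K_n$, and let the noise be $R$-sub-Gaussian. With probability at least $1-\pi$, for all $n$ and $\phi$,
$$\Big(\sum_{i\le n}\epsilon_i\langle a_i,\phi\rangle\Big)^2\le R^2\Big(\log\det(\mathrm{Id}+K_n/\delta)+2\log\frac1\pi\Big)\Big(\delta\|\phi\|^2+\sum_{i\le n}\langle a_i,\phi\rangle^2\Big).$$

For each integer $\ell$, there are $O(\ell^2)$ half-open intervals $I\subset[-2,3)$ with endpoints in $\mathbb Z/\ell$. Apply the inequality in each $H^m(I)$ with $\pi=\ell^{-4}$. Let $a_i$ represent evaluation at $x_i$ if $i\in\mathcal S$ and $x_i\in I$, and let $a_i=0$ otherwise. By Borel–Cantelli, almost surely all these inequalities hold for all large $\ell$.

Let $t_I$ be the sum of $G(x_i)^2$ over the points of the cell $I$. By hypothesis, $t_I\le\min(\delta^2\sigma^2,E_I)$, so $\sqrt{t_I}\le\sqrt{\delta\sigma}\,E_I^{1/4}$. For large $\ell$, (EC.10) and (EC.11) give
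$$\Big|\sum_{i\in\mathcal S_n}\epsilon_iG(x_i)\Big|\le C\delta^{-3/8}\sqrt{\log\ell}\,\sum_I\big(\sqrt{\delta E_I}+\sqrt{t_I}\big)\le C_0\delta^{1/8}\sqrt{\log\ell}\,\sigma.$$
For the finitely many smaller values of $\ell$, Cauchy–Schwarz gives the bound $C'\sigma$. ∎

## EC.4. Proof of Theorem 2

Fix $\eta>0$. All statements below hold almost surely.

**Step 1: Overestimates are rare.** Apply Lemma 1, and apply Lemma 2 to all rounds with $\delta=1$. Control $g_n-\mu_n$ on a grid of mesh $1/n$ by Gaussian tail bounds. Between grid points, use (2) and $|\sigma_n(x)-\sigma_n(x')|\le C|x-x'|^{1/2}$. For all large $n$ we obtain
$$|g_n-f|\le2\eta+C\sqrt{\log n}\;\sigma_n\quad\text{on }\mathcal X.\tag{EC.12}$$
If an interval of length $h$ contains $x$ and $j$ queries, then comparing $\phi(x)$ with its average over those queries gives
$$\sigma_n(x)\le j^{-1/2}+C\sqrt h.\tag{EC.13}$$

Call round $t+1$ *exceptional* if $g_t(x_{t+1})>f(x_{t+1})+3\eta$. For large $t<n$, this requires $\sigma_t(x_{t+1})\ge c\eta/\sqrt{\log n}$. Divide $\mathcal X$ into $O(\log n)$ intervals, each of length a small multiple of $\eta^2/\log n$. By (EC.13), each receives $O(\log n)$ such queries. So only $O(\log^2n)$ of the first $n$ rounds are exceptional.

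**Step 2: A nearly optimal point that is shielded from outside noise.** Fix a nondegenerate interval $B\subset\mathcal X$ on which $f\ge f^*-\eta$. Choose $\delta,a\in(0,1/4]$ with $C_0(\delta^{1/8}+\sqrt a)\le1/2$. We claim that there are $x'\in B$ and $n_0$, both random, such that
$$\sum_{n_0<i\le n,\ x_i\notin B}k_n(x_i,x')^2\le\delta^2\sigma_n^2(x')\quad\text{for all }n\ge n_0.\tag{EC.14}$$

Suppose first that some open subinterval of $B$ is queried only finitely often, and take $x'$ in it. Testing with a bump function shows that $\sigma_n(x')$ decreases to a positive limit. For $G=k_n(\cdot,x')$, we have $Q_{n_0}(G)\ge\sigma_n^4(x')/\sigma_{n_0}^2(x')$. Therefore
$$\sum_{n_0<i\le n}G(x_i)^2=Q_n(G)-Q_{n_0}(G)\le\sigma_n^2(x')\Big(1-\frac{\sigma_n^2(x')}{\sigma_{n_0}^2(x')}\Big).$$
This gives (EC.14) for large $n_0$.

Otherwise, every nondegenerate closed subinterval of $B$ is pinned from some time onward. Take $x'$ to be the midpoint of $B$. Fix $j$ disjoint subintervals on each side of it, where $2\vartheta^j\le\delta^2$. Then (EC.9) gives (EC.14).

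**Step 3: Optimism while $B$ is rarely queried.** Split the noise term of $\mu_n(x')$ into three parts.

- For rounds with $x_i\in B$, use Lemma 2 with parameter 1.
- For rounds $i>n_0$ with $x_i\notin B$, use Lemma 2 with parameter $\delta$. The lemma holds simultaneously for the countably many values of $n_0$.
- The finitely many remaining terms are $O(\sigma_n(x'))$ by Cauchy–Schwarz.

Together with Lemma 1, this yields a finite $C''$ such that
$$\mu_n(x')\ge f^*-2\eta-\Big(C''+\tfrac12\sqrt{\log n}\Big)\sigma_n(x')$$
whenever $B$ holds at most $n^a-1$ of the first $n$ queries. At all large times of this kind,
$$\mathbb P\big(\max g_n\ge f^*-2\eta\mid\mathcal H_n\big)\ge n^{-1/2}.\tag{EC.15}$$

**Step 4: Conclusion.** Let $M_n$ count the first $n$ queries that lie in $\{f\ge f^*-5\eta\}$, a set containing $B$. Suppose that $M_{2n}\le n^a-1$ for infinitely many $n$.

For such $n$, (EC.15) holds throughout $[n,2n)$. By Lévy's conditional Borel–Cantelli lemma, at least $c\sqrt n$ draws before time $2n$ have maximum at least $f^*-2\eta$. Apart from $O(\log^2n)$ exceptional rounds, each of them produces a query counted by $M_{2n}$. This contradicts $a\le1/4$.

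Thus $M_n\ge n^{a/2}$ for all large $n$. By pigeonholing and (EC.13), some point with $f\ge f^*-5\eta$ has $\sigma_n\le Cn^{-a/8}$. Then (EC.12) gives $\max g_n\ge f^*-8\eta$ for all large $n$. Every later round that is not exceptional has regret at most $11\eta$.

Letting $\eta\to0$ along a sequence proves the almost-sure assertion. Bounded convergence then gives $\mathbb E\mathcal R_n=o(n)$. ∎

## EC.5. Proof of Theorem 3

Put $s_t=\sigma_{t-1}(x_t)$. For $\beta<\nu$, expand $x\mapsto k(\cdot,x)$ by Taylor's formula on cubes of side $h$. The Gram matrix $K_n$ is then dominated by a matrix of rank $O(h^{-d})$ and trace $O(n)$, plus a matrix of trace $O(nh^{2\beta})$. Optimizing $h$ and letting $\beta\uparrow\nu$ gives the standard bound
$$\sum_{t\le n}s_t^2\le C\log\det(I+K_n)\le n^{d/(2\nu+d)+o(1)}.\tag{EC.16}$$

**Step 1: Prediction errors and the norm of the mean.** For any sequence of responses, the following identity holds (Zhdanov and Kalnishkan 2013):
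$$\sum_{t\le n}\frac{(y_t-\mu_{t-1}(x_t))^2}{1+s_t^2}=\min_{h\in\mathbb H}\Big\{\|h\|^2+\sum_{t\le n}(y_t-h(x_t))^2\Big\}=\sum_{t\le n}y_t^2-Q_n(\mu_n).$$
Apply it first to the responses $f(x_t)$. Since $\mathbb H$ is dense in $C(\mathcal X)$, the minimum is $o(n)$, uniformly over designs. Hence $\|T_nf\|^2$ and $\sum_{t\le n}(f-T_{t-1}f)^2(x_t)$ are both $o(n)$.

Next apply it to the responses $\epsilon_t$, whose posterior mean is $\mu_n^\epsilon=\mu_n-T_nf$. Put $m_t=\mu^\epsilon_{t-1}(x_t)$ and $V_n=Q_n(\mu_n^\epsilon)+\sum_{t\le n}m_t^2/(1+s_t^2)$. The identity gives
$$V_t=V_{t-1}+\frac{2m_t\epsilon_t+s_t^2\epsilon_t^2}{1+s_t^2}.$$
This is a nonnegative quadratic polynomial in $\epsilon_t$. It therefore equals $|a+\epsilon_ta'|^2$ for predictable $a,a'\in\mathbb R^2$ with $|a|^2=V_{t-1}$ and $|a'|\le s_t$.

For $1<p\le2$ we have $|a+z|^p\le|a|^p+p|a|^{p-2}\langle a,z\rangle+C|z|^p$. Taking expectations and using Hölder's inequality with (EC.16) gives
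$$\mathbb EV_n^{p/2}\le C\,\mathbb E\sum_{t\le n}s_t^p\le n^{1-\frac p2+\frac{pd}{4\nu+2d}+o(1)}=o(n^{p/2}).$$
The last step is the assumption on $p$. We conclude that
$$\|\mu_n\|=o_{\mathbb P}(\sqrt n),\qquad\sum_{t\le n}(\mu_{t-1}(x_t)-f(x_t))^2=o_{\mathbb P}(n).\tag{EC.17}$$

**Step 2: Optimism.** Fix $\eta>0$. Let $0\le\phi\le1$ be a nonzero smooth bump supported in a ball inside $\mathcal X$ on which $f\ge f^*-\eta$. It belongs to $\mathbb H$.

Put $F_n=\sum_{i\le n}\phi(x_i)$. Forced exploration gives $F_n\ge c\sqrt n$ for all large $n$, almost surely. By (1),
$$\frac1{F_n}\sum_{i\le n}\phi(x_i)\mu_n(x_i)\ge f^*-\eta+\frac1{F_n}\sum_{i\le n}\phi(x_i)\epsilon_i-\frac{\|\mu_n\|\,\|\phi\|}{F_n}.$$
The last term is $o_{\mathbb P}(1)$ by (EC.17). The noise term tends to zero by the martingale strong law, since $\sum_i\phi(x_i)^p/(1+F_i)^p<\infty$.

The same weighted average of $g_n-\mu_n$ has conditional variance at most $1/F_n$, because $Q_n(h)\ge\sum_ih(x_i)^2$. Hence $\mathbb P(\max g_n<f^*-2\eta)\to0$.

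**Step 3: Conclusion.** By (2) and a union bound over a fixed finite net, there is $C_\eta$ such that $|g_n-\mu_n|\le\eta+C_\eta\sigma_n$ on $\mathcal X$ with conditional probability at least $1-\eta$.

Consider a TS round $t$ in which this bound holds and $\max g_{t-1}\ge f^*-2\eta$. Its regret is at most
$$3\eta+C_\eta s_t+|\mu_{t-1}(x_t)-f(x_t)|.$$
The other rounds have expected frequency at most $\eta+o(1)$. Regret per round is bounded, so (EC.16) and (EC.17) give $\limsup_n\mathbb E\mathcal R_n/n\le C\eta$. Since $\eta$ is arbitrary, the policy is no-regret. ∎
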